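# Optimal estimation and testing of the distance between two Gaussian graphical models on a known graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** A comparison of two networks should say whether they differ and by how much. We answer both questions for two Gaussian graphical models whose edges lie in a known graph with $p$ nodes and $m$ edges. Let $D=p+m$, and suppose that each group has $n\ge C_0\sqrt D\log(2D)$ observations, where $C_0$ is a universal constant. There are no conditions on the graph, its degrees, or the eigenvalues of the covariance matrices. We construct an unbiased estimator of a standardised squared Frobenius distance $d^2$ between the precision matrices, which is twice the symmetrised Kullback–Leibler divergence. When the variance ratios between the groups are at most 2, its mean squared error is at most a constant times $d^2/n+D/n^2$, and this rate is minimax above the detection boundary. When $D\to\infty$ and these ratios tend to 1, it is asymptotically normal with variance $16d^2/n+32D/n^2$. This gives confidence intervals, and a test of equality with a standard normal limit that attains the exact asymptotic maximin power. The estimator is explicit for decomposable graphs. For other graphs it involves a conditional expectation, for which we give no efficient algorithm.

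**Keywords and phrases:** differential networks, high-dimensional inference, minimax testing, score matching, unbiased estimation.

## 1. Introduction

Studies of brain connectivity, symptom networks and gene pathways often produce one network for patients and one for controls. The investigator then wants a test of equality and a measure of the size of the difference. The number of nodes $p$ may be far larger than the number of subjects $n$.

For covariance matrices, tests based on the Frobenius norm go back at least to Schott (2007); see also Li and Chen (2012) and Cai and Ma (2013). Waldorp (n.d.) carried the idea over to graphs. He proposed to centre and scale the squared distance between desparsified nodewise regression coefficients, and to refer the result to a standard normal distribution. Xia, Cai and Cai (2015) test the largest standardised difference instead. Both proposals rest on sparsity and eigenvalue conditions. When the graph is known and decomposable, likelihood ratio tests are available (Djordjilović and Chiogna, 2022).

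Less is known about measuring the difference. Without a graph, random matrix theory corrects plug-in estimates of distances when $p$ and $n$ are proportional (Couillet et al., 2019). A general method for structured models is to learn both distributions first (Bhattacharyya et al., 2020). But learning a Gaussian model on a graph with $D$ nodes and edges, to accuracy $\varepsilon$ in total variation, takes order $D/\varepsilon^2$ observations (Devroye, Mehrabian and Reddad, 2020). For discrete distributions, estimating the total variation distance is indeed almost as hard as learning (Valiant and Valiant, 2011).

Here we show that far fewer observations suffice for Gaussian models on any known graph. A distance of size $\varepsilon\le1$ can be estimated to any fixed relative accuracy from order $\sqrt D\,(\varepsilon^{-2}+\log 2D)$ observations. For graphs of bounded degree this allows $p$ to be almost $n^2$. The same statistic gives a test of the kind Waldorp asked for, with a standard normal null limit, and no test has greater asymptotic worst-case power. We use none of the results of that paper.

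The obstacle is the one Waldorp points out for Wald tests. The right standardisation is the inverse of an unknown $D\times D$ information matrix, and $n$ may be much smaller than $D$. We avoid estimating this matrix by using the minimum variance unbiased estimator of the precision matrix, studied for decomposable graphs by Wiesel, Eldar and Hero (2010). Its variance is at most that of any other unbiased estimator, even one designed with knowledge of the true parameter. We design such a competitor from Stein's (1981) identity and score matching (Hyvärinen, 2005; Forbes and Lauritzen, 2015). Its weights solve a scaling problem in the spirit of Lewis (1978) and Gurvits (2004). The main new step is a bound on these weights that holds for every linear space of symmetric matrices.

## 2. Undirected graphical models

Let $G=(V,E)$ have $p$ nodes and $m$ edges, and put $D=p+m$. Let $\mathcal L$ be the $D$-dimensional space of symmetric $p\times p$ matrices whose off-diagonal entries vanish outside $E$. The distribution $N_p(0,\Sigma)$ is Markov with respect to $G$ exactly when $\Theta=\Sigma^{-1}\in\mathcal L$ (Lauritzen, 1996).

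We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$, and $P$ for the orthogonal projection of $\mathbb R^{p\times p}$ onto $\mathcal L$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

For two models, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, and define

$$d^2=\|\Sigma_1^{1/2}(\Theta_2-\Theta_1)\Sigma_2^{1/2}\|_F^2=\langle\Theta_2-\Theta_1,\Sigma_1-\Sigma_2\rangle=\sum_s\frac{(\lambda_s-1)^2}{\lambda_s}.\tag{1}$$

This is the squared Frobenius distance between the weights, made independent of the units of measurement. It equals twice the sum of the two Kullback–Leibler divergences.

Let $\kappa=\max_s\max(\lambda_s,1/\lambda_s)$. This is the largest factor by which the variance of a linear combination differs between the groups. It places no restriction on the condition number of either matrix. From (1),

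$$(\kappa-1)^2/\kappa\le d^2,\qquad \kappa\le 2+d^2.\tag{2}$$

By (2) and Theorem 1.1 of Devroye, Mehrabian and Reddad (2018), the total variation distance between the models is within constant factors of $\min(1,d)$.

## 3. Estimation of graph parameters

**Assumption 1 (True model)** The data matrices $X_1,X_2\in\mathbb R^{n\times p}$ are independent. The rows of $X_j$ are independent $N_p(0,\Sigma_j)$, where $\Theta_j=\Sigma_j^{-1}\in\mathcal L$ and $G$ is known.

The two true graphs may differ, provided $G$ contains both. Unknown means can be removed by orthogonal contrasts, at the cost of one observation per group.

**Assumption 2 (Sample size)** $n\ge C_0\sqrt D\log(2D)$, for a sufficiently large universal constant $C_0$.

All limits below are taken as $D\to\infty$, along arbitrary sequences of graphs, sample sizes and parameters satisfying these assumptions. In particular $n\to\infty$ and $\sqrt D/n\to0$.

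In this section we consider one group and drop the index $j$. Let $S=X^{\mathsf T}X/n$. The model is an exponential family with an open parameter set, so $PS$ is complete and sufficient. Hence at most one function of $PS$ is unbiased for $\Theta$. It is the conditional expectation, given $PS$, of any unbiased estimator (Lehmann and Casella, 1998). We call it $\hat\Theta$.

Define the operator $Q$ on $\mathcal L$ by $QK=P(\Sigma K\Sigma)$. The covariance operator of $PS$ is $2Q/n$.

**Theorem 1** Under Assumptions 1 and 2, $\hat\Theta$ exists and

$$\hat\Theta=\Theta-Q^{-1}P(S-\Sigma)+R,\tag{3}$$

where the remainder satisfies

$$\mathbb E\|\Sigma^{1/2}R\Sigma^{1/2}\|_F^2\le C\,D^{3/2}/n^2.\tag{4}$$

Moreover, let $\Delta$ be symmetric and put $\Delta_0=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. For every $K\in\mathcal L$,

$$\mathbb E\langle R,\Delta\rangle^2\le\frac4n\|\Delta_0-\Sigma^{1/2}K\Sigma^{1/2}\|_F^2+\frac{CD}{n^2}\|\Delta_0\|_{op}^2.\tag{5}$$

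In the norm of (4), the linear term of (3) has mean square $2D/n$, which is the Cramér–Rao bound. Thus $\hat\Theta$ attains this bound asymptotically, uniformly over all graphs and parameters.

### 3.1. Unbiased score matching

The proof, in Section 6, uses the following supply of unbiased estimators. Fix a $p\times p$ matrix $M$, and suppose that a vector field $v:\mathbb R^{n\times p}\to\mathbb R^{n\times p}$ satisfies

$$\langle XK,v(X)\rangle=\langle K,M\rangle\qquad\text{for all }K\in\mathcal L.\tag{6}$$

If Gaussian integration by parts applies, then for every $\Theta$ in the model

$$\mathbb E_\Theta\operatorname{div}v=\mathbb E_\Theta\langle X\Theta,v\rangle=\langle\Theta,M\rangle .$$

Therefore $\langle\hat\Theta,M\rangle=\mathbb E[\operatorname{div}v\mid PS]$, whichever $v$ is chosen. To analyse $\hat\Theta$ at a given $\Sigma$, we are free to let $v$ depend on that $\Sigma$.

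## 4. Comparing graphs

By (1), $d^2$ is bilinear in the precision and covariance matrices. We estimate the two factors from separate halves of the data.

For $J\subset\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, let $\hat\Theta_{j,J}$ be computed from the rows of $X_j$ in $J$. Let $S_{j,J^c}$ be the sample covariance matrix of the other rows. We take $C_0$ large enough that Theorem 1 applies to these halves. Define

$$\hat d_J^2=\langle\hat\Theta_{2,J}-\hat\Theta_{1,J},\,S_{1,J^c}-S_{2,J^c}\rangle,\tag{7}$$

and let $\hat d^2$ be the average of $\hat d_J^2$ over all such $J$. This estimator has no tuning parameter. It can take negative values.

**Theorem 2** Suppose that Assumptions 1 and 2 hold.

(a) We have $\mathbb E\hat d^2=d^2$ and

$$\mathbb V[\hat d^2]\le C\Big(\frac{\kappa d^2}{n}+\frac{\kappa^2D}{n^2}\Big).\tag{8}$$

The same is true of each $\hat d_J^2$.

(b) If $D\to\infty$ and $\kappa\to1$, then

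$$\frac{\hat d^2-d^2}{\sqrt{16d^2/n+32D/n^2}}\xrightarrow{d}N(0,1).\tag{9}$$

This remains true when $d^2$ in the denominator is replaced by $\max(\hat d^2,0)$.

Part (b) gives confidence intervals for $d^2$. Its condition holds whenever $d\to0$. It also allows $d\to\infty$ if the difference is spread over many directions.

By completeness, conditioning $\hat d^2$ on $(PS_1,PS_2)$ gives $\operatorname{tr}(\hat\Theta_2S_1)+\operatorname{tr}(\hat\Theta_1S_2)-2p$. This simpler estimator therefore also satisfies (8). We claim (9) only for $\hat d^2$.

The next consequence needs no restriction on $\kappa$.

**Corollary 3** Suppose that Assumptions 1 and 2 hold. Let $\varepsilon,\eta\in(0,1]$ and $n\ge C\sqrt D/(\eta^2\varepsilon^2)$. Then, with probability at least $0.95$,

$$|\hat d^2-d^2|\le\eta\max(d^2,\varepsilon^2).$$

One can thus test whether a difference exceeds a prescribed size, such as $d\le\varepsilon$ against $d\ge1.01\varepsilon$.

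For the hypothesis $H_0:\Theta_1=\Theta_2$ we use

$$T=\frac{n\,\hat d^2}{\sqrt{32D}}.\tag{10}$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4** Suppose that Assumptions 1 and 2 hold.

(a) Fix $\alpha\in(0,1)$ and $\tau>0$, put $\varepsilon^2=\tau\sqrt{32D}/n$, and let $D\to\infty$. Then $\mathbb P[T>z_\alpha]\to\alpha$ uniformly under $H_0$, and

$$\inf_{d\ge\varepsilon}\mathbb P[T>z_\alpha]\to\Phi(\tau-z_\alpha).$$

Every test of size at most $\alpha+o(1)$ has worst-case power at most $\Phi(\tau-z_\alpha)+o(1)$ over the same alternatives.

(b) If $\sqrt D/n\le\varepsilon^2\le p/2$, then

$$c\Big(\frac{\varepsilon^2}n+\frac D{n^2}\Big)\le\inf_{\tilde d^2}\ \sup_{d\le\varepsilon,\ \kappa\le2}\mathbb E(\tilde d^2-d^2)^2\le C\Big(\frac{\varepsilon^2}n+\frac D{n^2}\Big),$$

where the infimum is over all estimators.

These lower bounds hold for every graph. Under Assumption 2, the graph affects the minimax rate and the limiting maximin power only through $D$.

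## 5. Examples

*Decomposable graphs.* Write $[\cdot]^0$ for padding with zeros. Then

$$\hat\Theta=\sum_{\text{cliques }U}\frac{n-|U|-1}{n}[S_{UU}^{-1}]^0-\sum_{\text{separators }U}\frac{n-|U|-1}{n}[S_{UU}^{-1}]^0,$$

with separators counted with multiplicity (Wiesel, Eldar and Hero, 2010). Each $\hat d^2_J$ is then easy to compute. Since (8) holds for each split, averaging over any diverging number of independent random splits preserves (9). This case includes trees with hubs of degree larger than $n$.

*Graphs of small degree.* Suppose that node $s$ has degree $k_s\le n-3$ for all $s$. Regress it on its neighbours by least squares, with coefficients $\hat\beta_{st}$ and residual sum of squares $\mathrm{RSS}_s$. Then $(n-k_s-2)/\mathrm{RSS}_s$ is unbiased for $\Theta_{ss}$, and its product with $-\hat\beta_{st}$ is unbiased for $\Theta_{st}$. So $\hat\Theta$ is nodewise regression conditioned on $PS$. For lattices and expanders of bounded degree, Assumption 2 requires order $\sqrt p\log p$ observations.

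*Unknown graphs with strong edges.* Suppose that both graphs have degree at most $k$ and that all nonzero partial correlations are at least $\theta$ in absolute value, with $k$ and $\theta$ known. Misra, Vuffray and Lokhov (2020, Theorem 1) recover such a graph with probability at least $1-\delta$ from more than $320\theta^{-2}(k\log p+\log(1/\delta))$ observations, without eigenvalue conditions. Apply their method to additional observations from each group, and take the union of the two graphs. With probability at least $1-2\delta$, our procedures then coincide with those for the true union, for which $D\le p(k+1)$.

## 6. Proofs

We use three standard facts. Here $X$ is an $n\times p$ standard normal matrix.

(F1) For any matrix $A$, we have $\mathbb V[\operatorname{tr}(SA)]\le2\|A\|_F^2/n$, with equality if $A$ is symmetric. Also $\mathbb E\|\nabla\operatorname{tr}(SA)\|_F^2=2\mathbb V[\operatorname{tr}(SA)]$.

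(F2) If $f$ is a sum of squares of polynomials of degree at most 4 in Gaussian variables, then $(\mathbb Ef^4)^{1/4}\le C\,\mathbb Ef$. This follows from hypercontractivity (Janson, 1997, chap. 5) and Minkowski's inequality.

(F3) Let $u$ be a smooth vector field such that $u$ and its derivatives grow polynomially. Then $\delta(u)=\langle X,u\rangle-\operatorname{div}u$ satisfies $\mathbb E\delta(u)^2\le\mathbb E\|u\|_F^2+\mathbb E\|\nabla u\|_F^2$ (Nualart, 2006, Proposition 1.3.1).

**Proof (Theorem 1)** Fix the true $\Sigma$ and replace $X$ by $X\Sigma^{-1/2}$. Then $\mathcal L$ is replaced by $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$, a space of symmetric matrices of dimension $D\ge p$ that contains $I$. We use only these properties. From now on $\Sigma=I$, the projection $P$ refers to the new space, and $Q$ is the identity.

*Step 1: the vector field.* Put $w=4\sqrt D$. Lemma 5 in the Appendix gives a matrix $F\succeq0$ and a basis $B_1,\dots,B_D$ of $\mathcal L$ with the following properties. If $\Omega=(I+F)^{-1}$, the matrices $A_l=B_l\Omega^{1/2}$ are orthonormal, and

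$$\operatorname{tr}F\le2\sqrt D,\qquad\sum_lB_l^2=wF,\qquad W:=\sum_lA_l^{\mathsf T}A_l\preceq wI.\tag{11}$$

For $y\in\mathbb R^D$ write $A_y=\sum_ly_lA_l$. Let $\Gamma_{kl}=\langle XA_k,XA_l\rangle/n$, and let $\gamma$ be the smallest eigenvalue of $\Gamma$. Lemma 6 gives $\mathbb E\gamma^{-12}\le C$.

For a $p\times p$ matrix $M$, define

$$e_l=-\operatorname{tr}[(S-I)MB_l],\qquad y=\Gamma^{-1}e,\qquad u=\frac1nXA_y\Omega^{1/2},\qquad v=\frac1nXM+u.$$

Then $\langle XB_l,XM/n\rangle=\langle B_l,M\rangle-e_l$ and $\langle XB_l,u\rangle=(\Gamma y)_l=e_l$. Hence $v$ satisfies (6).

*Step 2: unbiasedness.* Under any other precision matrix $\Theta\in\mathcal L$, the matrix $X\Theta^{1/2}$ is standard normal. Moreover, $\gamma$ is at least a positive nonrandom multiple of

$$\min\{\|X\Theta^{1/2}K\|_F^2:\ K\in\Theta^{-1/2}\mathcal L\Theta^{-1/2},\ \|K\|_F=1\}.$$

Lemma 6 therefore gives $\mathbb E_\Theta\gamma^{-24}<\infty$ for every $\Theta$ in the model.

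Replace $\Gamma^{-1}$ by $(\Gamma+\eta I)^{-1}$ in the definition of $y$. The resulting fields are smooth, with derivatives of polynomial growth. They and their first derivatives are bounded, uniformly in $\eta$, by $1+\gamma^{-2}$ times a polynomial in $\|X\|_F$. By dominated convergence as $\eta\downarrow0$, integration by parts applies to $v$ under every $\Theta$, and (F3) applies to $u$.

Thus $\operatorname{div}v$ is unbiased for $\langle\Theta,M\rangle$. Since $M$ is arbitrary, $\hat\Theta$ exists.

Taking $K=I$ in (6) gives $\delta(v)=\operatorname{tr}M-\operatorname{div}v$. Also $\delta(XM/n)=\langle S-I,M\rangle$. Hence

$$\operatorname{div}v-\operatorname{tr}M+\langle S-I,M\rangle=-\delta(u).$$

Let $\Delta=(M+M^{\mathsf T})/2$. Conditioning on $PS$ and using (3), we obtain

$$\langle R,\Delta\rangle=-\mathbb E[\delta(u)\mid PS]-\mathbb E[\langle S-I,\Delta-P\Delta\rangle\mid PS].\tag{12}$$

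*Step 3: the second moment of $\delta(u)$.* Define $\mathcal A:\mathbb R^D\to\mathbb R^{n\times p}$ by $\mathcal Ay=XA_y/\sqrt n$. Then $\Gamma=\mathcal A^{\mathsf T}\mathcal A$ and $\|\mathcal A\Gamma^{-1}\|_{op}=\gamma^{-1/2}$. Since $\sqrt n\,u=(\mathcal Ay)\Omega^{1/2}$ and $\Omega\preceq I$, we have $n\|u\|_F^2\le|e|^2/\gamma$.

The derivative of $\mathcal Ay$ in the direction $Z$ is

$$ZA_y/\sqrt n+\mathcal A\Gamma^{-1}\partial_Ze-\mathcal A\Gamma^{-1}(\partial_Z\Gamma)y.$$

Regarded as linear maps of $Z$, the first two terms have squared Frobenius norms at most $|e|^2/\gamma^2$ and $\|\nabla e\|_F^2/\gamma$.

For the third term, hold $y$ fixed. The gradient of $(\Gamma y)_l$ is then $X(A_yA_l^{\mathsf T}+A_lA_y^{\mathsf T})/n$. With $\hat W=\sum_lA_l^{\mathsf T}SA_l$, the squared norms of these gradients sum to at most

$$\frac2n\big(w\,y^{\mathsf T}\Gamma y+\|\hat W\|_{op}|y|^2\big)\le\frac2n\Big(\frac w\gamma+\frac{\|\hat W\|_{op}}{\gamma^2}\Big)|e|^2 .$$

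As $w\le n$, it follows that

$$n\big(\|u\|_F^2+\|\nabla u\|_F^2\big)\le C(1+\gamma^{-3})\big(1+\|\hat W\|_{op}/n\big)\big(|e|^2+\|\nabla e\|_F^2\big).\tag{13}$$

Applying (F1) to each entry of $\hat W$ gives

$$\mathbb E\|\hat W-W\|_F^2\le\frac2n\sum_{k,l}\langle A_k,A_l\rangle^2=\frac{2D}n,$$

so $\mathbb E\|\hat W\|_{op}^2\le Cn^2$. By (F1) and (11),

$$\mathbb E|e|^2\le\frac2n\sum_l\|MB_l\|_F^2=\frac{2w}{n}\operatorname{tr}(MFM^{\mathsf T}),\qquad\mathbb E\|\nabla e\|_F^2=2\mathbb E|e|^2.$$

Apply Hölder's inequality to (13) with exponents $4,2,4$, using Lemma 6 for the first factor and (F2) for the last. With (F3), this gives

$$\mathbb E\delta(u)^2\le\frac{C\sqrt D}{n^2}\operatorname{tr}(MFM^{\mathsf T}).\tag{14}$$

*Step 4: the choice of $M$.* For (5), take $M=\Delta$. Then $\operatorname{tr}(MFM^{\mathsf T})\le2\sqrt D\|\Delta\|_{op}^2$. The last term of (12) has second moment at most $2\|\Delta-P\Delta\|_F^2/n\le2\|\Delta-K\|_F^2/n$. This proves (5).

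For (4), rotate the coordinates so that $F$ is diagonal, with entries $f_1\ge\dots\ge f_p$. Let $K_1,\dots,K_D$ be an orthonormal basis of $\mathcal L$. Let $M_l$ be the upper triangular matrix with symmetric part $K_l$. For these matrices the last term of (12) vanishes.

The numbers $\pi_{st}=\sum_l(K_l)_{st}^2$ lie in $[0,1]$ and sum to $D$. Since $f_t\le\sqrt{f_sf_t}$ for $s\le t$, the Cauchy–Schwarz inequality gives

$$\sum_l\operatorname{tr}(M_lFM_l^{\mathsf T})\le4\sum_{s,t}\pi_{st}\sqrt{f_sf_t}\le4\sqrt D\operatorname{tr}F\le8D.$$

Summing (14) over $l$ proves (4). □

**Proof (Theorem 2)** Unbiasedness follows from the independence of the two halves.

Change coordinates so that $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(\lambda_s)$. Put $H=\Theta_2-\Theta_1$ and $\Delta=\Sigma_1-\Sigma_2$. The operators $Q_j$ of the two groups satisfy $Q_1=I$ and $\kappa^{-2}I\preceq Q_2\preceq\kappa^2I$.

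Let $x_{ji}$ be observation $i$ of group $j$, and define

$$\xi_{ji}=P(x_{ji}x_{ji}^{\mathsf T}-\Sigma_j),\qquad a_i=\xi_{1i}-Q_2^{-1}\xi_{2i},\qquad b_i=\xi_{1i}-\xi_{2i}.$$

The covariance operators of $a_i$ and $b_i$ are $2(I+Q_2^{-1})$ and $2(I+Q_2)$. With bars denoting averages, (3) gives

$$\hat d_J^2-d^2=\langle H,\bar b_{J^c}\rangle+\langle\bar a_J,\Delta\rangle+\langle\bar a_J,\bar b_{J^c}\rangle+\rho_J,\tag{15}$$

where $\rho_J=\langle R_{2,J}-R_{1,J},\Delta+\bar b_{J^c}\rangle$.

*Part (a).* For either $j$, the two matrices $\Sigma_j^{1/2}H\Sigma_j^{1/2}$ and $\Sigma_j^{-1/2}\Delta\Sigma_j^{-1/2}$ are, in some order, $\operatorname{diag}(1-\lambda_s)$ and $\operatorname{diag}(1/\lambda_s-1)$. Each has operator norm at most $\kappa-1$ and squared Frobenius norm at most $\kappa d^2$. Their difference has squared Frobenius norm at most $d^2(\kappa-1)^2/\kappa$.

It follows that $\langle H,Q_jH\rangle\le\kappa d^2$, and that

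$$\langle P\Delta,Q_j^{-1}P\Delta\rangle=\sup_{0\ne K\in\mathcal L}\frac{\langle K,\Delta\rangle^2}{\langle K,Q_jK\rangle}\le\kappa d^2 .$$

So the first two terms of (15) have variance at most $C\kappa d^2/n$. The third has variance at most

$$Cn^{-2}\operatorname{tr}[(I+Q_2^{-1})(I+Q_2)]\le C\kappa^2D/n^2.$$

For $\rho_J$ we use (5) with $K=H$, and (4) together with the independence of the halves. This gives

$$\mathbb E\rho_J^2\le C(\kappa-1)^2\Big(\frac{d^2}{\kappa n}+\frac D{n^2}\Big)+\frac{C\kappa^2D^{3/2}}{n^3}.\tag{16}$$

Thus (8) holds for each $J$. By Jensen's inequality it holds for the average.

*Part (b).* Put $\sigma^2=16d^2/n+32D/n^2$. By (16), the average of the $\rho_J$ is $o_P(\sigma)$. The other terms of (15) average to

$$\frac1n\sum_i\big(\langle H,b_i\rangle+\langle a_i,\Delta\rangle\big)+\frac1{n(n-1)}\sum_{i\ne k}\langle a_i,b_k\rangle.$$

Since $\kappa\to1$, the covariance of $b_i$ is $4I+o(1)$ and that of $a_i-b_i$ is $o(1)$, both in operator norm. Also $\|\Delta-H\|_F=o(1)d$ and $\|H\|_F=(1+o(1))d$. Replacing $a_i$ by $b_i$ and $\Delta$ by $H$ therefore causes an error with second moment $o(\sigma^2)$. Hence

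$$\hat d^2-d^2=\sum_i\langle g_i,b_i\rangle+o_P(\sigma),\qquad g_i=\frac2n\Big(H+\frac1{n-1}\sum_{k<i}b_k\Big).$$

As in Chen and Qin (2010), we treat this sum as a martingale. Its conditional variances add up to $(4+o(1))\sum_i\|g_i\|_F^2$, and

$$4\sum_i\mathbb E\|g_i\|_F^2=(1+o(1))\sigma^2 .$$

By (F2), $\mathbb E\|b_i\|_F^4\le CD^2$. So the variance of $\|\sum_{k<i}b_k\|_F^2$ is at most $C(nD^2+n^2D)$. Consequently, uniformly in $i$, the standard deviation of $n^2\|g_i\|_F^2$ is at most

$$C\Big(\frac d{\sqrt n}+\frac D{n^{3/2}}+\frac{\sqrt D}n\Big)=o\Big(d^2+\frac Dn\Big).$$

The sum of the conditional variances is thus $(1+o_P(1))\sigma^2$.

By (F2) again, $\sum_i\mathbb E\langle g_i,b_i\rangle^4\le C\sigma^4/n$, which implies the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives (9).

Finally, substituting $\max(\hat d^2,0)$ changes $\sigma^2$ by $O_P(\sigma/n)$. This is $o_P(\sigma^2)$, because $n\sigma\ge\sqrt{32D}$. □

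**Proof (Corollary 3)** Let $r=\max(d^2,\varepsilon^2)$. By (2), $\kappa\le3r/\varepsilon^2$. So (8) is at most $Cr^2[1/(n\varepsilon^2)+D/(n^2\varepsilon^4)]$. Chebyshev's inequality gives the result. □

**Proof (Theorem 4)** *Step 1: size and power of $T$.* The statement about size is (9) with $d=0$.

For power, take any sequence of alternatives with $d\ge\varepsilon$. Pass to a subsequence on which $nd^2/\sqrt{32D}\to\tau'\in[\tau,\infty]$. If $\tau'<\infty$, then $d\to0$, $\kappa\to1$ and $d^2/n=o(D/n^2)$, so $T\xrightarrow{d}N(\tau',1)$. If $\tau'=\infty$, then (2) and (8) give $\hat d^2/d^2\to1$ in probability, so $T\to\infty$. Thus the worst-case power is at least $\Phi(\tau-z_\alpha)-o(1)$.

*Step 2: a prior on the alternatives.* We use random signs and a second moment bound, following the method described by Ingster and Suslina (2003).

Order the nodes by decreasing degree. Call the earlier neighbours of $s$ its parents, and let $k_s$ be their number. Each parent has degree at least $k_s$. Hence $k_s^2\le2m$, while $\sum_sk_s=m$.

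Define $h>0$ by $8h^2D=\varepsilon^2$, so that $2n^2h^4D=\tau^2$. Choose independent uniform signs in $B_{st}=\pm h$, for each parent $t$ of $s$, and in $c_s=\pm\sqrt2h$. The other entries of $B$ are zero. Put

$$\Theta^\pm=(I\mp B)^{\mathsf T}\big(I\pm\operatorname{diag}(c_s)\big)^{-1}(I\mp B).$$

Under $\Theta^\pm$, given the earlier nodes, $x_s$ is normal with mean $\pm\sum_tB_{st}x_t$ and variance $1\pm c_s$.

These matrices need not lie in $\mathcal L$, so our prior is on $\Theta_1=P\Theta^+$ and $\Theta_2=P\Theta^-$. In Frobenius norm,

$$\Theta^\pm=I\mp\big(B+B^{\mathsf T}+\operatorname{diag}(c_s)\big)+O(\varepsilon^2).$$

The matrix in brackets lies in $\mathcal L$ and has norm $\varepsilon/2\to0$. Hence $\Theta_1$ and $\Theta_2$ are eventually positive definite, and $d=(1+o(1))\varepsilon$ for all choices of signs.

The projection removes only off-diagonal entries of $B^{\mathsf T}(I\pm\operatorname{diag}(c_s))^{-1}B$. By independence of the signs,

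$$n\,\mathbb E\|\Theta^\pm-P\Theta^\pm\|_F^2\le Cnh^4\sum_sk_s^2\le C\tau^2\sqrt D/n\to0.$$

Near $I$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between the precision matrices. By Pinsker's inequality, the mixture distribution of the data changes by $o(1)$ in total variation if we use $(\Theta^+,\Theta^-)$ in place of $(\Theta_1,\Theta_2)$.

*Step 3: the second moment.* Let $\mathbb P_0$ be the law of the data when $\Sigma_1=\Sigma_2=I$. Let $L$ be the likelihood ratio of the $(\Theta^+,\Theta^-)$ mixture to $\mathbb P_0$. The prior is independent across nodes, so $L=\prod_sL_s$, where $L_s$ is the conditional likelihood ratio of node $s$ given the earlier nodes.

Let $N_s^+$ and $N_s^-$ be the Gram matrices of the parent columns in the two groups. For fixed $\eta>0$, let $\mathcal E_s$ be the event that both have operator norm at most $(1+\eta)n$. Under the mixture, all covariance matrices are $I+o(1)$ and $k_s=o(n)$. Gaussian concentration then gives $\mathbb P[\mathcal E_s^c]\le2e^{-c_\eta n}$ for some $c_\eta>0$. As $p\le n^2$, the truncated ratio $\tilde L=L\prod_s\mathbb 1_{\mathcal E_s}$ satisfies $\mathbb E_0|L-\tilde L|\to0$.

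For normal densities $\phi_{\mu,v}$ with mean $\mu$ and variance $v$, and for $|q|,|q'|<1$, completing the square gives

$$\int\frac{\phi_{\mu,1+q}\,\phi_{\mu',1+q'}}{\phi_{0,1}}=(1-qq')^{-1/2}\exp\frac{2\mu\mu'+q'\mu^2+q\mu'^2}{2(1-qq')}.$$

Let $(\beta,q)$ and $(\beta',q')$ be independent copies of the pair consisting of the parent coefficients of node $s$ and $c_s$. Under $\mathbb P_0$, the conditional second moment of $L_s$ is the prior expectation of

$$(1-qq')^{-n}\exp\frac{2\beta^{\mathsf T}(N_s^++N_s^-)\beta'+q'\beta^{\mathsf T}(N_s^+-N_s^-)\beta+q\beta'^{\mathsf T}(N_s^+-N_s^-)\beta'}{2(1-qq')}.$$

On $\mathcal E_s$, the last two terms of the numerator are $O(nh^3k_s)$.

For the first term, replacing the signs in $\beta$ and $\beta'$ by standard normal variables can only increase the expectation. So for symmetric $N$ with $h^2\|N\|_{op}<1$,

$$\mathbb Ee^{\beta^{\mathsf T}N\beta'}\le\det(I-h^4N^2)^{-1/2}.$$

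Since $nh^2\to0$, the first term contributes a factor at most $\exp[(2+o(1))(1+\eta)^2n^2h^4k_s]$, whatever the values of $q$ and $q'$. Finally, $qq'=\pm2h^2$ gives $\mathbb E(1-qq')^{-n}\le\exp[(2+o(1))n^2h^4]$.

These bounds are nonrandom and uniform in $s$, and $\mathcal E_s$ depends only on earlier nodes. Integrate out the nodes in reverse order. Using $nh^3D=O(\tau\varepsilon)\to0$, we obtain $\mathbb E_0\tilde L^2\le\exp[(1+\eta)^2\tau^2+o(1)]$. Letting $\eta\to0$ slowly enough, we have

$$\mathbb E_0|L-\tilde L|\to0,\qquad\mathbb E_0\tilde L^2\le e^{\tau^2}+o(1).\tag{17}$$

*Step 4: the bound on power.* By Theorem 2, $T$ tends in law to $N(0,1)$ under $\mathbb P_0$ and to $N(\tau,1)$ under the mixture. Let $Z\sim N(0,1)$, $\ell(z)=e^{\tau z-\tau^2/2}$, and $g=\min(\ell,r)$ for a fixed $r>0$. Expanding the square and using (17) gives

$$\limsup\mathbb E_0\big(\tilde L-g(T)\big)^2\le\mathbb E\big(\ell(Z)-g(Z)\big)^2.$$

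The right side tends to zero as $r\to\infty$.

Let $\psi$ be a test with $\mathbb E_0\psi\le\alpha+o(1)$. Then

$$\limsup\mathbb E_0[\psi g(T)]\le\alpha\,\ell(z_\alpha)+\mathbb E\big(\ell(Z)-\ell(z_\alpha)\big)_+=\Phi(\tau-z_\alpha).$$

So the average power of $\psi$ under the prior is at most $\Phi(\tau-z_\alpha)+o(1)$. To have the prior supported on $d\ge\varepsilon$, carry out the construction with $\tau'>\tau$ and let $\tau'\downarrow\tau$. This completes (a).

*Step 5: part (b).* The upper bound is (8).

For the lower bound, use the prior above with $\tau=1/8$. When $D$ exceeds a universal constant $D_0$, it is supported on pairs with $\kappa\le2$ and $\sqrt D/(2n)\le d^2\le\sqrt D/n$. By (17), its mixture is then within $1/2$ of $\mathbb P_0$ in total variation. Any estimator therefore has worst-case mean squared error at least $cD/n^2$.

Next take $\Sigma_1=I$ and $\Sigma_2=\lambda I$, where $\lambda\in(1,2]$ solves $p(\lambda-1)^2/\lambda=\varepsilon^2$. Compare this with $\lambda'=\lambda-1/(2\sqrt{np})$. Since $\lambda-1\ge\varepsilon/\sqrt p\ge1/\sqrt{np}$, we have $\lambda'-1\ge(\lambda-1)/2$. The two values of $d^2$ thus differ by at least $c\varepsilon/\sqrt n$. The Kullback–Leibler divergence between the two laws of the data is at most $1/16$. This gives the lower bound $c\varepsilon^2/n$.

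The second bound also covers $D\le D_0$, because then $D/n^2\le\sqrt{D_0}\,\varepsilon^2/n$. □

## 7. Discussion

Two Gaussian models on a known graph can be compared quantitatively with far fewer observations than are needed to learn either one. Once $n\ge C_0\sqrt D\log(2D)$, the minimax error and the maximin power in Theorem 4 depend on the graph only through its number of nodes and edges. Hubs, long cycles and ill-conditioning have no further cost.

The results have several limits. The logarithm in Assumption 2 comes from one matrix concentration inequality in Lemma 6, and we do not know whether Theorem 2 needs it. Our universal constants are large, and we have not studied finite-sample accuracy. The normal limit requires $\kappa\to1$. We do not treat non-Gaussian data, or unknown graphs with arbitrarily weak edges.

The main practical question left open is how to compute $\hat\Theta$ for a non-decomposable graph. One can always enlarge $G$ to a decomposable graph and use the explicit formula, at the price of a larger $D$.

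## Appendix

### Weights for a space of symmetric matrices

The first lemma is a matrix analogue of ordering the nodes of a graph so that each has at most $\sqrt{2m}$ parents.

**Lemma 5** Let $\mathcal K$ be a space of symmetric $p\times p$ matrices of dimension $k\ge1$, and let $w=4\sqrt k$. There are a matrix $F\succeq0$ and a basis $B_1,\dots,B_k$ of $\mathcal K$ such that, with $\Omega=(I+F)^{-1}$, the matrices $A_l=B_l\Omega^{1/2}$ are orthonormal and

$$\sum_lB_l^2=wF,\qquad\sum_lA_l^{\mathsf T}A_l=w(I-\Omega),\qquad\operatorname{tr}F\le2\sqrt k.$$

**Proof** For $\Omega\succ0$, let $\mathcal G_\Omega$ be the operator on $\mathcal K$ with quadratic form $K\mapsto\operatorname{tr}(K\Omega K)$. We minimise

$$\Psi(\Omega)=\log\det\mathcal G_\Omega+w(\operatorname{tr}\Omega-\log\det\Omega).$$

Let $\omega_1\le\dots\le\omega_p$ be the eigenvalues of $\Omega$. On the space of all symmetric matrices, the form has eigenvalues $(\omega_s+\omega_t)/2\ge\omega_t/2$, for $s\le t$. List each $\omega_t/2$ exactly $t$ times, in increasing order of $t$. Let $m_t$ count its copies among the first $k$ terms. Then $m_t(m_t+1)/2\le k$, so $m_t\le\sqrt{2k}$.

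Eigenvalue interlacing gives $\det\mathcal G_\Omega\ge\prod_t(\omega_t/2)^{m_t}$. Therefore

$$\Psi(\Omega)\ge-k\log2+\sum_t\big[w\omega_t-(w-m_t)\log\omega_t\big].$$

Since $w>\sqrt{2k}$, this tends to infinity if any $\omega_t$ tends to $0$ or $\infty$. Hence $\Psi$ has a minimiser $\Omega\succ0$.

Choose $B_1,\dots,B_k$ orthonormal for the form $\operatorname{tr}(K\Omega K)$. Setting the derivative of $\Psi$ to zero gives

$$\sum_lB_l^2=w(\Omega^{-1}-I).$$

So $F=\Omega^{-1}-I\succeq0$, and both identities follow. Taking traces in the second gives $\operatorname{tr}(I-\Omega)=\sqrt k/4$. Thus the set $U=\{t:\omega_t\le1/2\}$ has at most $\sqrt k/2$ elements.

It remains to bound $w\operatorname{tr}F=\sum_{l,s,t}(B_l)_{st}^2$. Work in an eigenbasis of $\Omega$, where $(B_l)_{st}^2=(A_l)_{st}^2/\omega_t$. The terms with $t\notin U$ sum to at most $2k$. By symmetry of $B_l$, so do the terms with $s\notin U$. For $s,t\in U$, Bessel's inequality gives $\sum_l(B_l)_{st}^2\le1/\omega_t\le2F_{tt}$. Hence

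$$4\sqrt k\operatorname{tr}F\le4k+2|U|\operatorname{tr}F\le4k+\sqrt k\operatorname{tr}F,$$

and $\operatorname{tr}F\le4\sqrt k/3$. □

**Lemma 6** Let $\mathcal L$ be a space of symmetric $p\times p$ matrices of dimension $D\ge p$. Let $X$ be an $n\times p$ standard normal matrix, with $n\ge C\sqrt D\log(2D)$. Take $A_1,\dots,A_D$ from Lemma 5, and put

$$\mu=\min_{K\in\mathcal L,\ \|K\|_F=1}\|XK\|_F,\qquad\gamma=\min_{|y|=1}\|XA_y\|_F^2/n.$$

Then $\mathbb E\mu^{-48}\le\exp(C\log^2n)$ and $\mathbb E\gamma^{-12}\le C$.

**Proof** *Step 1: a bound with probability one half.* Let $\mathcal K$ be any space of symmetric matrices of dimension $k\ge1$, with its own $w$, $\Omega$ and $A_l$ from Lemma 5. For a standard normal vector $x$, let $N(x)$ be the $k\times k$ matrix with entries $x^{\mathsf T}A_lA_{l'}^{\mathsf T}x$. It is positive semidefinite and has mean $I$. For a unit vector $y$, (F1) gives

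$$y^{\mathsf T}\mathbb E[N^2]y=\sum_l\mathbb E(x^{\mathsf T}A_lA_y^{\mathsf T}x)^2\le1+2\sum_l\|A_lA_y^{\mathsf T}\|_F^2\le3w.$$

Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we have $\mathbb Ee^{-\theta N}\preceq\exp(-\theta+3\theta^2w/2)I$ for $\theta>0$.

For independent symmetric matrices $Z_i$, Tropp (2012, Theorem 3.6) proves

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le e^{-\theta t}\operatorname{tr}\exp\sum_i\log\mathbb Ee^{\theta Z_i}.$$

Apply this to $\nu$ independent copies of $-N$, with $\theta=1/(6w)$. It gives

$$\mathbb P\Big[\lambda_{\min}\Big(\sum_{i\le\nu}N(x_i)\Big)\le\nu/2\Big]\le ke^{-\nu/(24w)}\le\tfrac12\tag{18}$$

whenever $\nu\ge\nu_k:=\lceil96\sqrt k\log(2k)\rceil$.

Let $Y$ be a $\nu_k\times p$ standard normal matrix. Since $(1+2\sqrt k)^{-1}I\preceq\Omega\preceq I$, with probability at least $1/2$ we have, for all $K\in\mathcal K$,

$$\|YK\|_F^2\ge\|YK\Omega^{1/2}\|_F^2\ge\frac{\nu_k}{2}\|K\Omega^{1/2}\|_F^2\ge\|K\|_F^2.\tag{19}$$

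*Step 2: small determinants.* Let $\zeta(Y)$ be the $2k$th root of the determinant of the form $\|YK\|_F^2$ on $\mathcal K$. This determinant is a polynomial of degree $2k$ in $Y$, and (19) gives $\mathbb E\zeta\ge1/2$.

For a polynomial $f$ of degree at most $r$ in Gaussian variables, Carbery and Wright (2001, Theorem 8 with $q=1$) prove

$$\mathbb P[|f|^{1/r}\le t]\;\mathbb E|f|^{1/r}\le Ct.$$

Hence $\mathbb P[\zeta\le t]\le Ct$. The largest of 200 independent copies, $\zeta_*$, therefore satisfies $\mathbb E\zeta_*^{-192}\le C$.

*Step 3: halving the dimension.* Start from $\mathcal K_0=\mathcal L$. At stage $i$, let $k=\dim\mathcal K_{i-1}$ and take 200 unused blocks of $\nu_k$ rows of $X$. Select the block $Y$ with the largest value of $\zeta$ on $\mathcal K_{i-1}$, and call that value $\zeta_i$. Let $\mathcal K_i$ be spanned by eigenvectors of the form $\|YK\|_F^2$ for its $\lfloor k/2\rfloor$ smallest eigenvalues.

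The process reaches $\{0\}$ after $r=\lfloor\log_2D\rfloor+1$ stages. It uses at most $C\sqrt D\log(2D)$ rows in total.

Put $\Lambda=1+\|X\|_F^2$, which bounds all these eigenvalues. Let $s_i$ be the $\lceil k/2\rceil$th largest eigenvalue at stage $i$. At least $k/2$ eigenvalues are at most $s_i$, so $\zeta_i^{2k}\le\Lambda^k(s_i/\Lambda)^{k/2}$. Equivalently, $\sqrt{\Lambda/s_i}\le\Lambda/\zeta_i^2$.

Define $\mu_i$ like $\mu$, with $\mathcal K_i$ in place of $\mathcal L$, and set $\mu_r^{-1}=0$. Write $K\in\mathcal K_{i-1}$ as $K'+K''$, with $K''\in\mathcal K_i$ and $K'\perp\mathcal K_i$. Then

$$\|K'\|_F\le s_i^{-1/2}\|XK\|_F,\qquad\|K''\|_F\le\mu_i^{-1}\big(\|XK\|_F+\sqrt\Lambda\,\|K'\|_F\big).$$

It follows that

$$1+\mu_{i-1}^{-1}\le2\sqrt{\Lambda/s_i}\,(1+\mu_i^{-1}),\qquad\text{and so}\qquad\mu^{-1}\le(2\Lambda)^r\prod_i\zeta_i^{-2}.$$

Each stage uses fresh rows, so successive conditioning gives $\mathbb E\prod_i\zeta_i^{-192}\le C^r$. The moments of the chi-square distribution give $\mathbb E\Lambda^j\le(1+np+2j)^j$. Since $p\le D\le n^2$, the Cauchy–Schwarz inequality yields $\mathbb E\mu^{-48}\le\exp(C\log^2n)$.

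*Step 4: the bound for $\gamma$.* By (18) with $\mathcal K=\mathcal L$ and $\nu=n$, the variable $\sqrt{n\gamma}$ has a median at least $\sqrt{n/2}$. It is a 1-Lipschitz function of $X$. Gaussian concentration therefore gives $\mathbb P[\gamma\le1/8]\le e^{-n/16}$.

Also $\gamma\ge\mu^2/[n(1+2\sqrt D)]$, so $\mathbb E\gamma^{-24}\le\exp(C\log^2n)$. Hence

$$\mathbb E\gamma^{-12}\le8^{12}+(\mathbb E\gamma^{-24})^{1/2}e^{-n/32}\le C.\qquad\square$$

## References

Bhattacharyya, A., Gayen, S., Meel, K. S. and Vinodchandran, N. V. (2020). Efficient distance approximation for structured high-dimensional distributions via learning. *Advances in Neural Information Processing Systems* **33**.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8** 233–248.

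Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics* **38** 808–835.

Couillet, R., Tiomoko, M., Zozor, S. and Moisan, E. (2019). Random matrix-improved estimation of covariance matrix distances. *Journal of Multivariate Analysis* **174** 104531.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics* **14** 2338–2361.

Djordjilović, V. and Chiogna, M. (2022). Searching for a source of difference in graphical models. *Journal of Multivariate Analysis* **190** 104973.

Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications* **473** 261–283.

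Gurvits, L. (2004). Classical complexity and quantum entanglement. *Journal of Computer and System Sciences* **69** 448–484.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* **6** 695–709.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lehmann, E. L. and Casella, G. (1998). *Theory of Point Estimation*, 2nd ed. Springer.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63** 207–212.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics* **40** 908–940.

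Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*. arXiv:1703.04886.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Schott, J. R. (2007). A test for the equality of covariance matrices when the dimension is large relative to the sample sizes. *Computational Statistics & Data Analysis* **51** 6535–6542.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics* **9** 1135–1151.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *IEEE Symposium on Foundations of Computer Science* 403–412.

Waldorp, L. (n.d.). Testing for graph differences using the desparsified lasso in high-dimensional data. Manuscript, University of Amsterdam.

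Wiesel, A., Eldar, Y. C. and Hero, A. O. (2010). Covariance estimation in decomposable Gaussian graphical models. *IEEE Transactions on Signal Processing* **58** 1482–1492.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102** 247–266.
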